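# On the Joint Entropy of Infinite Pairwise Independent Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** How slowly can the joint entropy $H_n$ of the first $n$ terms of one infinite pairwise independent sequence grow? If $n$ is fixed in advance, then $n$ pairwise independent fair bits can have entropy $\log(n+1)$ for infinitely many $n$, and Gavinsky and Pudlák proved that this is optimal.

We show that no single sequence stays this low, and we determine the loss. For variables uniform on $r$-bit strings, the least possible value of $\limsup(H_n-\log n)$ is exactly $r+\log r-\frac12$. For fair bits this is half a bit. We also find the optimal growth of the sample space for these variables, and we prove lower bounds for every common distribution on a finite set. For three-wise independent fair bits the optimal constant is $\frac32$. For four-wise independent fair bits the loss is unbounded: $H_n\ge2\log n+\log\log n-O(1)$ for infinitely many $n$.

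## 1 Introduction

Limited independence makes it possible to generate many random variables from little randomness. The amount needed is measured by their joint entropy, or by the size of their sample space. Babai [2] proved logarithmic lower bounds on the joint entropy of $n$ pairwise independent variables, and a related bound appears in Albanna et al. [1]. Gavinsky and Pudlák [7] proved that $n$ pairwise independent fair bits have min-entropy, and hence entropy, at least $\log(n+1)$. For three-wise independent fair bits their bound is $\log 2n$. Both bounds are attained for infinitely many $n$. Bhangale and Potukuchi [3] later treated $d$-wise independence with $d$ proportional to $n$.

In all these results the distribution may be chosen after $n$ is known. Suppose instead that the variables are requested one at a time, as the values of a hash function may be, and we are not told when the requests will stop. We then need one infinite sequence all of whose prefixes have low entropy. Our aim is to find out how much this costs. We know of no earlier work on this question.

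Let $H_n$ be the joint entropy of the first $n$ terms, and let $M_n$ be the number of values that this prefix can take. Our main result concerns infinite pairwise independent sequences of variables uniform on $\{0,1\}^r$, for any fixed $r\ge1$. Over all such sequences,
$$\min\ \limsup_{n\to\infty}\,(H_n-\log n)=r+\log r-\frac12,\qquad \min\ \limsup_{n\to\infty}\frac{M_n}{n}=\frac{r2^r}{2\ln2}.$$
One sequence attains both minima (Theorems 3.1 and 4.1). For fair bits the two constants are $1/2$ and $1/\ln2$.

For comparison, consider the usual construction by linear forms over the field with $2^r$ elements. At infinitely many $n$ it has $M_n=(2^r-1)n+1$, which is Rao's lower bound (see [8]), and there $H_n\le\log n+r$. One step later its entropy jumps by $r$ bits. Our result says that most of this jump can be avoided, but a term $\log r$ cannot.

The lower bound applies to every common distribution $\nu$ on a finite set, with the constant $\log\sum_v\log(1/\nu_v)-\frac12$. For bits that equal $1$ with probability $q$, this exceeds $\log\log(1/q)-\frac12$. When $q$ is a power of $1/2$, we match it up to $O(q\log(1/q))$.

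For three-wise independent fair bits the optimum is $\log 2n+\frac12$, again half a bit above the bound of [7]. Four-wise independence behaves differently. For each fixed $n$, BCH codes give $d$-wise independent fair bits with entropy $\lfloor d/2\rfloor\log n+O_d(1)$. If $d\ge4$ and $d\equiv0,1\pmod4$, we show that every infinite sequence of such bits exceeds this by $\log\log n-O_d(1)$ infinitely often.

Two classical results are close to ours in spirit. De Bruijn and Erdős [4] showed that no infinite sequence of points divides a circle evenly at all times, and the constant $1/\ln2$ occurs in their theorem too. Erdős (see [11]) showed that infinite Sidon sets are infinitely often thinner than the best finite ones. Chen [5] extended this to $B_h$ sets with $h$ even; see O'Bryant [10] for the history and recent work. Our bound for $d\ge4$ adapts Erdős's idea of counting on many scales at once to distributions with no linear structure.

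## 2 Preliminaries

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Let $X_1,X_2,\dots$ take values in a finite set. A *cell of time $n$* is an event $\{X_1=x_1,\dots,X_n=x_n\}$ of positive probability. Let $p_n$ be the random variable equal to the probability of the cell of time $n$ that occurs. Then
$$H_n=\mathbf E\log(1/p_n),\qquad M_n=\mathbf E[1/p_n].$$
We also use the collision probability $\kappa_n=\mathbf E\,p_n$. By Jensen's inequality, $H_n\ge\log(1/\kappa_n)$.

Throughout, $\nu$ is a distribution on a finite set of at least two values, with all $\nu_v>0$. We put
$$\Lambda=\sum_v\log(1/\nu_v).$$
Implied constants may depend on $\nu$, $r$ and $d$.

The following lemma is a form of the orthogonality argument of Lancaster [9] and of [7].

**Lemma 2.1.** *Let $X_1,X_2,\dots$ be pairwise independent, each with distribution $\nu$. For every event $A$,*
$$\sum_j\sum_v\frac{\big(\Pr[A,\,X_j=v]-\nu_v\Pr[A]\big)^2}{\nu_v}\le\Pr[A].\tag{1}$$
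*In particular, $p_n=O(1/n)$ on every cell.*

*Proof.* The inner sum is the squared norm of the projection of $1_A$ onto the mean-zero functions of $X_j$. These subspaces are mutually orthogonal, so (1) is Bessel's inequality.

If $A$ is a cell of time $n$ and $j\le n$, the inner sum equals $\Pr[A]^2(1/\nu_v-1)$, where $v$ is the value of $X_j$ on $A$. Summing over $j\le n$ gives the second statement. ∎

## 3 Lower bounds

### 3.1 Pairwise independent finite-outcome variables

**Theorem 3.1.** *Let $X_1,X_2,\dots$ be an infinite sequence of pairwise independent variables, each with distribution $\nu$. Then for all integers $N\ge1$,*
$$\int_1^N\big(H_{\lfloor t\rfloor}-\log t\big)\frac{dt}t\ \ge\ \Big(\log\Lambda-\frac12\Big)\ln N-O(1).\tag{2}$$
*Moreover,*
$$\limsup_{n\to\infty}\,(H_n-\log n)\ge\log\Lambda-\frac12,\qquad\limsup_{n\to\infty}\frac{M_n}n\ge\frac{\Lambda}{2\ln2}.$$

The proof has two ingredients. The first comes from the terms of (1) that belong to variables not yet revealed. If a later variable splits a cell into only a few parts, it must be correlated with that cell, and (1) limits the total of these correlations.

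**Lemma 3.2.** *Under the assumptions of Theorem 3.1,*
$$\sum_{n\le N}\kappa_n\le\frac{\ln N}{\Lambda\ln2}+O(1).$$

*Proof.* Fix $s\ge1$. Let $J_v=\lfloor s/\nu_v\rfloor$, let $I_{jv}$ be the indicator of $X_j=v$, and write $j\vee s=\max\{j,s\}$. If $A$ is a cell of time $s$, then $A\cap\{X_j=v\}$ is a union of cells of time $j\vee s$. Summing over all such $A$, we get
$$\sum_A\Pr[A,\,X_j=v]^2\ge\mathbf E[p_{j\vee s}I_{jv}],\qquad\sum_A\Pr[A]\Pr[A,\,X_j=v]=\mathbf E[p_sI_{jv}].$$
Keep only the terms with $j\le J_v$ in (1), sum over $A$, and expand the squares. This gives
$$1\ge\sum_v\sum_{j\le J_v}\Big(\frac{\mathbf E[p_{j\vee s}I_{jv}]}{\nu_v}-2\,\mathbf E[p_sI_{jv}]+\nu_v\kappa_s\Big).\tag{3}$$

We now replace each $I_{jv}$ by $\nu_v$. As functions of $j$, both $p_{j\vee s}$ and $p_s$ are nonnegative, nonincreasing and $O(1/s)$. By summation by parts, the error is at most
$$O(1/s)\sum_v\mathbf E\max_{m\le J_v}\Big|\sum_{j\le m}(I_{jv}-\nu_v)\Big|.$$
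By pairwise independence, each partial sum has standard deviation $O(\sqrt s)$. Up to an error $O(s^{3/4})$, the maximum may be taken over $O(s^{1/4})$ equally spaced values of $m$. Its expectation is therefore $O(s^{3/4})$, and the total error is $O(s^{-1/4})$.

After the replacement, the value $v$ contributes $(s-\nu_vJ_v)\kappa_s+\sum_{s<j\le J_v}\kappa_j$ to (3). Since $\nu_vJ_v\le s$, we obtain
$$\sum_v\ \sum_{s<j\le s/\nu_v}\kappa_j\le1+O(s^{-1/4}).$$
Divide by $s$ and sum over $s\le N$. The right side becomes $\ln N+O(1)$. On the left, each $\kappa_j$ with $j\le N$ receives the coefficient
$$\sum_v\ \sum_{\nu_vj\le s<j}\frac1s=\Lambda\ln2+O(1/j).$$
The lemma follows because $\kappa_j=O(1/j)$. ∎

Jensen's inequality would turn Lemma 3.2 into an entropy bound, but not a sharp one. The quantity $np_n$ cannot stay constant, since it grows steadily between splits and drops at each split. The second ingredient shows that splitting into halves is the cheapest option.

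Call a continuous, piecewise smooth function $U$ on $\mathbb R$ *admissible* if $p\mapsto p\,U(\ln p)$ is subadditive on $(0,\infty)$. Put
$$\mu=1+\frac{\ln2}2-\ln(2\ln2),\qquad\beta=\frac{\sqrt2}{\ln2},$$
$$V(y)=\mu y+\frac{y^2}2-e^y,\qquad W(y)=\beta y-e^y+e^{-y}.$$

**Claim 3.3.** *The functions $V$ and $W$ are admissible. So is $y\mapsto V(\max\{y,y_0\})$, for every sufficiently negative $y_0$.*

*Proof.* Consider a split in proportions $\theta_\pm=(1\pm x)/2$, where $0\le x<1$. Let
$$h=-\sum_\pm\theta_\pm\ln\theta_\pm,\qquad S=\sum_\pm\theta_\pm\ln^2\theta_\pm,\qquad g=2\theta_+\theta_-.$$
Put $w=\operatorname{artanh}x$ and $u=-\ln(1-x^2)$, so that $g=e^{-u}/2$. We first prove that
$$h\le e^{-2u/3}\ln2,\qquad S/h\ge\ln2+2u/3.\tag{4}$$
(The first inequality is a weak form of a bound of Topsøe [12].)

Compare the two expansions
$$(1-x^2)w=x\sum_{j\ge1}\frac{2(1-x^{2j})}{4j^2-1},\qquad h=\sum_{j\ge1}\frac{1-x^{2j}}{2j(2j-1)}.$$
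The $j$-th coefficients have ratio $4j/(2j+1)\ge4/3$, so
$$(1-x^2)w\ge\tfrac43xh.\tag{5}$$
Since $dh/dx=-w$, this says that $(\ln h)'\le-\frac23u'$. Integrating from $x=0$ gives the first part of (4).

For the second part, let $c=\ln2+u/2$. Then $-\ln\theta_\pm=c\mp w$, so $h=c-xw$ and
$$S=c^2+w^2-2cxw=ch+w\big((1-x^2)w-xh\big)\ge ch+\tfrac13xwh,$$
by (5). Finally, $xw=\sum_j x^{2j}/(2j-1)\ge u/2$. This proves (4).

Now let $f(p)=pV(\ln p)$. A direct computation gives
$$f(\theta_+p)+f(\theta_-p)-f(p)=p\big(S/2-h(\mu+\ln p)+gp\big).$$
The bracket is smallest at $p=h/g$, where it equals $h\big(\frac S{2h}-\ln\frac hg-\mu+1\big)$. By (4),
$$\frac S{2h}\ge\frac{\ln2}2+\frac u3,\qquad\ln\frac hg\le\ln(2\ln2)+\frac u3.$$
So the bracket is nonnegative, and $V$ is admissible.

For $W$, the corresponding difference is $1-\beta hp+gp^2$. By (4), $\beta h\le2\sqrt g$, so the difference is at least $(1-p\sqrt g)^2\ge0$.

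It remains to truncate $V$. We have $f'(p)=(V+V')(\ln p)$. The function $V+V'$ is decreasing for large negative $y$, tends to $+\infty$ as $y\to-\infty$, and tends to $-\infty$ as $y\to+\infty$. Hence, for sufficiently negative $y_0$ and all $y\ge y_0$,
$$(V+V')(y)\le(V+V')(y_0)<V(y_0).$$
Thus $\tilde f(p)=pV(\max\{\ln p,y_0\})$ has slope at most $V(y_0)$ everywhere. If $a\le e^{y_0}$, then
$$\tilde f(a+b)\le aV(y_0)+\tilde f(b)=\tilde f(a)+\tilde f(b).$$
If both $a$ and $b$ exceed $e^{y_0}$, we use the subadditivity of $f$. ∎

*Proof of Theorem 3.1.* Let $U$ be admissible and let $a>0$. For real $t\ge1$, define
$$y_t=\ln(at\,p_{\lfloor t\rfloor}),\qquad\Phi(t)=\mathbf E\,U(y_t)=\sum_A\Pr[A]\,U\big(\ln(at\Pr[A])\big),$$
where $A$ ranges over the cells of time $\lfloor t\rfloor$. Cells split at integer times, and admissibility shows that $\Phi$ cannot jump down there. Between integers, $t\Phi'(t)=\mathbf E\,U'(y_t)$, apart from finitely many points. Therefore
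$$\int_1^N\mathbf E\,U'(y_t)\,\frac{dt}t\le\Phi(N)-\Phi(1).\tag{6}$$

Put $L=\Lambda\ln2$. First take $a=L$ and $U(y)=V(\max\{y,y_0\})$. Choose $y_0$ so negative that $U$ is admissible and $V'<0$ on $(-\infty,y_0]$. Then $U$ is bounded above and $U'\ge V'$. Also,
$$\mathbf E\,V'(y_t)=\mu+\ln L-\big(H_{\lfloor t\rfloor}-\log t\big)\ln2-Lt\,\kappa_{\lfloor t\rfloor}.$$
Substituting in (6) and using Lemma 3.2, we get
$$\ln2\int_1^N\big(H_{\lfloor t\rfloor}-\log t\big)\frac{dt}t\ge(\mu-1+\ln L)\ln N-O(1).$$
Since $\mu-1+\ln L=\ln\Lambda-\frac12\ln2$, this is (2). The bound on $\limsup(H_n-\log n)$ follows.

For the last statement we may assume that $M_n/n$ is bounded. Take $U=W$ and $a=\beta L/2$. Since $\mathbf E\,e^{-y_t}=M_{\lfloor t\rfloor}/(at)$, the function $\Phi$ is bounded above. Now (6) and Lemma 3.2 give
$$\frac1a\int_1^N\frac{M_{\lfloor t\rfloor}}t\,\frac{dt}t\ge\Big(\beta-\frac aL-o(1)\Big)\ln N.$$
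Hence $\limsup M_n/n\ge\beta^2L/4=\Lambda/(2\ln2)$. ∎

For the uniform distribution on $k$ values, $\Lambda=k\log k$, and the entropy constant is $\log k+\log\log k-\frac12$. For $k=2^r$, Theorem 3.1 gives the lower bounds in our main result.

### 3.2 $d$-wise independent unbiased binary variables

**Corollary 3.4.** *Every infinite sequence of three-wise independent fair bits satisfies $\limsup(H_n-\log n)\ge\frac32$.*

*Proof.* Conditioned on either value of $X_1$, the bits $X_2,X_3,\dots$ are fair and pairwise independent. Average (2) over the two conditional distributions, and use $H_{n+1}=1+H[X_2,\dots,X_{n+1}\mid X_1]$. ∎

In Lemma 3.2, a cell of time $s$ was forced to be correlated with variables up to time $O(s)$. With four-wise independence, products of variables extend this range to $s^2$.

**Theorem 3.5.** *Let $D\ge2$ be even, and let $X_1,X_2,\dots$ be $2D$-wise independent fair bits. For every sufficiently large power of two $s$, there is an $n\in(s,s^2]$ with*
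$$H_n\ge D\log n+\log\log n-O_D(1).$$

*Proof.* Let the bits take values $\pm1$. The products $X_T=\prod_{j\in T}X_j$ with $|T|=D$ are orthonormal. Take an independent copy $X'$ of the sequence and put $Z_j=X_jX_j'$ and $Z_T=\prod_{j\in T}Z_j$. Let $E_n$ be the event $Z_1=\dots=Z_n=1$, so that $\Pr[E_n]=\kappa_n$.

Summing Bessel's inequality over the cells $A$ of time $s$ gives
$$\sum_{|T|=D}\mathbf E[1_{E_s}Z_T]=\sum_{|T|=D}\ \sum_A\big(\mathbf E[1_AX_T]\big)^2\le1.\tag{7}$$
Every term is nonnegative. The sets $T\subseteq\{1,\dots,s\}$ alone show that $\kappa_s\le1/\binom sD$.

Consider any $t\ge D$ signs with sum $\sigma$. Their elementary symmetric functions satisfy
$$(l+1)e_{l+1}=\sigma e_l-(t-l+1)e_{l-1}.$$
So $t^{-D/2}e_D$ is a polynomial of degree $D$ in $\sigma/\sqrt t$, with leading coefficient $1/D!$ and all coefficients $O_D(1)$. As $D$ is even, $e_D\ge-Ct^{D/2}$ for some $C=C(D)$.

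Write $s=2^m$. Keep in (7) only the sets $T$ contained in a single block $(2^{i-1},2^i]$ with $m<i\le2m$. The sum of $Z_T$ over the $i$-th block equals $\binom{2^{i-1}}D$ on $E_{2^i}$, and it is always at least $-C2^{iD/2}$. Hence
$$\sum_{i=m+1}^{2m}\binom{2^{i-1}}D\kappa_{2^i}\le1+C\kappa_s\sum_{i\le2m}2^{iD/2}=O_D(1).$$
One of these $m$ terms is $O_D(1/m)$. For the corresponding $n=2^i$ we have $\kappa_n=O_D\big(1/(n^D\log n)\big)$, and $H_n\ge\log(1/\kappa_n)$ finishes the proof. ∎

## 4 Upper bounds

Fix $r\ge1$, and identify $\{0,1\}^r$ with the field $\mathbb F$ of order $2^r$.

**Theorem 4.1.** *There is an infinite sequence of pairwise independent variables, each uniform on $\mathbb F$, such that as $n\to\infty$,*
$$H_n\le\log n+r+\log r-\frac12+o(1),\qquad M_n\le\Big(\frac{r2^r}{2\ln2}+o(1)\Big)n.$$

We first build a sequence that reads one new random bit each time $n$ doubles. Its cost oscillates over a range of one bit, and the midpoint of that range is the value we want. We then make different cells reach the top of the oscillation at different times.

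**Lemma 4.2.** *There are pairwise independent variables $Y_1,Y_2,\dots$, uniform on $\mathbb F$ and computed from a stream of independent fair bits, and a nondecreasing integer function $\ell$ with the following properties. The variables $Y_1,\dots,Y_j$ depend only on the first $\ell(j)$ bits. The number $a(m)$ of indices $j$ with $\ell(j)\le m$ satisfies*
$$a(m)\le2^m,\qquad a(m)=(1+o(1))\,2^{m-r+1}/r.$$

*Proof.* Let $\omega$ be the stream. An $\mathbb F_2$-linear map $\varphi$ from $\mathbb F$ to the finitely supported binary strings defines a variable $Y$ by $\langle t,Y\rangle=\langle\varphi(t),\omega\rangle$ for all $t\in\mathbb F$. A family of such maps gives uniform, pairwise independent variables provided that the strings $\varphi(t)$, over all maps in the family and all $t\ne0$, are distinct and nonzero.

We assign colours $0,\dots,r-1$ to some of the finite words over $\mathbb F$. Given a nonzero word, divide it by its first nonzero digit. Under a fixed numbering of $\mathbb F$, the digits after that one specify a base-$2^r$ subinterval of $[0,1)$. The word gets colour $c$ if this interval lies in $[c/r,(c+1)/r)$.

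A colour is preserved when the word is extended or multiplied by a nonzero scalar. As $M\to\infty$, each colour takes a fraction $1/r+o(1)$ of $\mathbb F^M$.

For each $b\ge r$, write $b=rM+l$ with $r\le l<2r$, and fix an $\mathbb F_2$-linear injection $\iota:\mathbb F\to\mathbb F_{2^l}$. For each $u\in\mathbb F^M$ of colour $b\bmod r$ and each $z\in\mathbb F_{2^l}$, define
$$\varphi_{b,u,z}(t)=\big(tu,\ \iota(t)z,\ t,\ 0,0,\dots\big).$$
For fixed $b$, this is a form of the standard construction of a partial spread. There are $(1+o(1))2^b/r$ such maps, and they use only the first $b+r$ coordinates.

Suppose that $\varphi_{b,u,z}(t)=\varphi_{b',u',z'}(t')$ with $t,t'\ne0$. One of the words $tu$ and $t'u'$ is a prefix of the other, so their colours agree and $b\equiv b'\pmod r$. The last nonzero coordinate lies in both $(b,b+r]$ and $(b',b'+r]$, so $b=b'$. It follows that $t=t'$, $u=u'$ and $z=z'$.

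List the variables by increasing $b$, and set $\ell=b+r$. Summing over $b\le m-r$ gives the asymptotics of $a(m)$. The bound $a(m)\le2^m$ holds because the strings are distinct. ∎

Since $j>a(\ell(j)-1)$, the lemma implies
$$\ell(j)\le\log j+r+\log r+o(1).\tag{8}$$

To shift the oscillation we need a source of randomness whose size is not a power of two. A *generalized Hadamard matrix* over $\mathbb F$ is a square matrix in which the difference of any two distinct columns takes every value of $\mathbb F$ equally often. We use two standard facts (see [8, Chapter 6]):

1. Such a matrix exists in every order $2^m$ with $m\ge r$. It is obtained by applying an $\mathbb F_2$-linear surjection onto $\mathbb F$ to the multiplication table of $\mathbb F_{2^m}$.
2. If $G$ and $G'$ are such matrices, so is their Kronecker sum, with entries $G(x,y)+G'(x',y')$. Thus orders can be multiplied.

We need just one further order, and we include a direct construction.

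**Claim 4.3.** *There is a generalized Hadamard matrix over $\mathbb F$ of order $K=12\cdot2^{12r}$.*

*Proof.* Let $\psi(z)=(-1)^{\operatorname{Tr}z}$ be the canonical additive character of $\mathbb F$. It satisfies $\psi(z^2)=\psi(z)$. Let $\alpha_1,\dots,\alpha_{12}$ be the unit vectors of $\mathbb F^{12}$. Choose $\gamma_1,\dots,\gamma_{12}\in\mathbb F^{12}$ so that $(\psi(\alpha_i\cdot\gamma_j))_{i,j}$ is a Hadamard matrix of order $12$. For $x,y\in\mathbb F^{12}$, set
$$G\big((i,x),(j,y)\big)=x\cdot y+(\gamma_j\cdot x)^2+(\alpha_i\cdot y)^2.$$
Let $\Delta$ be the difference of two distinct columns $(j,y)$ and $(j',y')$. Put $\eta=y+y'$ and $\gamma=\gamma_j+\gamma_{j'}$. Every nontrivial character of $\mathbb F$ has the form $z\mapsto\psi(\tau^2z)$ with $\tau\ne0$, and
$$\sum_{i,x}\psi\big(\tau^2\Delta(i,x)\big)=\sum_x\psi\big(x\cdot(\tau^2\eta+\tau\gamma)\big)\ \sum_i\psi(\alpha_i\cdot\tau\eta).$$
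The first factor vanishes unless $\tau\eta=\gamma$. In that case $j\ne j'$, since otherwise the columns would coincide. The second factor is then the inner product of two distinct columns of the Hadamard matrix, so it vanishes. Hence $\Delta$ is uniformly distributed. ∎

*Proof of Theorem 4.1.* We combine infinitely many initial segments of the sequence $Y$. The operation is an iterated Kronecker sum in which the later factors depend on the row chosen in the earlier ones, as in Diţă's product of Hadamard matrices [6].

**The construction.** Choose $i_0\ge1$ so that every $m\ge4^{i_0}$ satisfies $m\ge r$ and $a(m)\ge\max\{4,2^{m-r}/r\}$. Each stage $i\ge i_0$ has an integer parameter $m_i\ge4^i$ and a parameter $\varepsilon_i\in\{0,1\}$. Its *seed* $\sigma_i$ consists of $m_i$ fresh fair bits and, if $\varepsilon_i=1$, a fresh uniform element of $\{1,\dots,K\}$.

Start with $m_{i_0}=4^{i_0}$ and $\varepsilon_{i_0}=0$. For $i>i_0$, let $m_i-4^i$ be the number written in the first $i$ bits of $\sigma_{i-1}$, and let $\varepsilon_i$ be the next bit. All these parameters are mutually independent.

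Given the earlier seeds, $\sigma_i$ is uniform on $K_i=2^{m_i}K^{\varepsilon_i}$ values. Let $G_i$ be a fixed generalized Hadamard matrix of that order, with rows indexed by these values. Put $a_i=a(m_i)$. For a constant $c_0=c_0(r)>0$,
$$c_0K_i\le a_i\le K_i.\tag{9}$$

Define the sequence $X^{(i)}$ as follows. It begins with $Y_1,\dots,Y_{a_i}$, computed from the bits of $\sigma_i$. Then come blocks $j=1,2,\dots$, where block $j$ consists of the variables
$$X^{(i+1)}_j+G_i(\sigma_i,c),\qquad c=1,\dots,K_i.$$
The recursion terminates, because each term refers only to a term with a smaller index. Our sequence is $X=X^{(i_0)}$.

**Pairwise independence.** We show that, conditioned on the seeds before stage $i$, the first $n$ terms of $X^{(i)}$ are uniform and pairwise independent. We use induction on $n$, for all $i$ at once.

For the initial segment this is Lemma 4.2. By the induction hypothesis, the relevant variables $X^{(i+1)}_j$ are uniform and pairwise independent even given $\sigma_i$. So each variable in a block is uniform, independent of the initial segment, and independent of each variable in another block. For two variables in the same block, the first is uniform given $\sigma_i$, and their difference is a uniformly distributed function of $\sigma_i$. They are therefore independent too.

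**The randomness used by a prefix.** Fix $n$ and put $t=\log n$. Set $j_{i_0}=n$. As long as $j_i>a_i$, set
$$j_{i+1}=\lceil(j_i-a_i)/K_i\rceil.$$
Let $I$ be the first stage with $j_I\le a_I$. Write $T_i=\sum_{l=i_0}^i\log K_l$ and $A=t-T_{I-1}$.

To compute $X_1,\dots,X_n$, it suffices to read the seeds before stage $I$ and then $\ell(j_I)$ bits of $\sigma_I$. Each decision about what to read depends only on what has already been read. We thus have a finite decision tree, and the leaf reached has probability $2^{-R}$, where $R=T_{I-1}+\ell(j_I)$. Hence
$$H_n\le\mathbf E\,R,\qquad M_n\le\mathbf E\,2^R,\qquad R-t=\ell(j_I)-A.\tag{10}$$

By (9), $|j_{i+1}-j_i/K_i|\le1$. By induction,
$$\big|j_i-2^{t-T_{i-1}}\big|\le2\qquad(i\le I).\tag{11}$$
If $I>i_0$, then $j_{I-1}>a_{I-1}\ge4$, so (9) and (11) give $2^A\ge c_0/2$. If $I=i_0$, then $j_I=2^A$. In both cases $j_I=O(2^A)$. By (8), $R-t$ is therefore bounded above by a constant. Events of probability $o(1)$ can thus be ignored when we bound $\mathbf E[R-t]$ and $\mathbf E\,2^{R-t}$ from above.

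**The distribution of $A$.** Let $S_l=m_{i_0}+\dots+m_l$ and $s_l=4^{i_0}+\dots+4^l$. Then
$$0\le S_l-s_l\le2^{l+1},\qquad0\le T_l-S_l=O(l).$$
Choose $i=i(n)$ so that $s_i$ is closest to $t$. Then $i\to\infty$ as $n\to\infty$. For large $n$ we always have $S_{i-1}\le t-i^2$ and $S_{i+1}\ge t+i^2$. Since $m_i$ is uniform on $2^i$ values and independent of $S_{i-1}$,
$$\Pr\big[|S_i-t|<i^2\big]=O(i^22^{-i}).$$
Outside this event there is an $i'\in\{i-1,i\}$ such that
$$S_{i'}\le t-i^2,\qquad S_{i'+1}\ge t+i^2.$$
Both the event and $i'$ are determined by the parameters $m_l$ alone.

For large $n$, (9) and (11) now give $j_l>a_l$ for all $l\le i'$, and
$$j_{i'+1}\le2^{-i^2}K_{i'+1}+2\le a_{i'+1}.$$
So $I=i'+1$ and $A=t-T_{i'}\ge i^2/2$. In particular, $\log j_I=A+o(1)$.

Fix $\delta>0$. Since $\ell$ takes integer values, (8) and (10) show that for large $n$,
$$R-t\le r+\log r+\delta-\{A+\log r+\delta\},\tag{12}$$
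where braces denote the fractional part.

Condition on all the $m_l$. Since $K$ is three times a power of two,
$$A\equiv t-B\log3\pmod1,$$
where $B$ is a sum of $i'-i_0$ independent fair bits. For each integer $h\ne0$, the irrationality of $\log3$ gives
$$\big|\mathbf E\,e^{2\pi\mathrm ihA}\big|=|\cos(\pi h\log3)|^{\,i'-i_0}\longrightarrow0,$$
uniformly in the conditioning. By Weyl's criterion, the fractional part in (12) converges in distribution to the uniform distribution on $[0,1)$. Therefore
$$\limsup\mathbf E[R-t]\le r+\log r+\delta-\frac12,\qquad\limsup\mathbf E\,2^{R-t}\le r2^{r+\delta}\int_0^12^{-x}\,dx=\frac{r2^{r+\delta}}{2\ln2}.$$
Let $\delta\to0$ and apply (10). ∎

Theorems 3.1 and 4.1 together prove the main result. Two further cases follow quickly.

**Theorem 4.4.** *Over all infinite sequences of three-wise independent fair bits, the minimum of $\limsup(H_n-\log n)$ is $\frac32$.*

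*Proof.* The lower bound is Corollary 3.4. For the upper bound, take the sequence of Theorem 4.1 with $r=1$, and add the same fresh fair bit to every term. Every parity of one, two or three terms is then unbiased, and the entropy grows by at most one. ∎

**Theorem 4.5.** *Let $q=2^{-r}$, and let $H(q)$ be the entropy of a bit that equals $1$ with probability $q$. Over all infinite pairwise independent sequences of such bits,*
$$\log r-\frac12\ \le\ \inf\ \limsup_{n\to\infty}\,(H_n-\log n)\ \le\ \log r-\frac12+H(q).$$

*Proof.* The lower bound follows from Theorem 3.1, since $\Lambda>r$.

For the upper bound, let $X$ be the sequence of Theorem 4.1, and let $B$ be an independent bit with $\Pr[B=0]=q$. For $j\ge1$ and $v\in\mathbb F$, let $Z_{j,v}$ be the indicator of $X_j=Bv$. List these bits by increasing $j$.

Given $B$, each bit has mean $q$, and two bits with different $j$ are independent. Two distinct bits with the same $j$ both equal $1$ exactly when $B=0$ and $X_j=0$, which has probability $q^2$. So the sequence is pairwise independent. Its first $n$ terms are determined by $B$ and the first $\lceil n/2^r\rceil$ terms of $X$, and Theorem 4.1 gives the bound. ∎

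## 5 Conclusions

We have determined the cost of not knowing $n$ in advance for pairwise independent uniform bit strings and for three-wise independent fair bits. For other distributions the exact constant remains open, already for the uniform distribution on three values. It would be interesting to know whether Theorem 3.1 is tight whenever all the probabilities $\nu_v$ are powers of $1/2$.

For four-wise independent fair bits we have no upper bound matching Theorem 3.5. Choosing linear forms greedily gives $H_n\le3\log n+O(1)$. Whether $H_n=(2+o(1))\log n$ is possible is an entropy analogue of Erdős's problem on infinite Sidon sets. For six-wise independent fair bits we do not know whether $H_n-3\log n$ can stay bounded.
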